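# What Is a Full-Precision Layer Worth in 1-bit Spikes? When Weisfeiler–Leman Meets Spike Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a spiking graph neural network, a node sends one bit per time step and learns only how many of its neighbours fired. We ask how many steps are needed to separate all node pairs that $L$ full-precision message-passing layers can separate on an $n$-node graph. Nodes are anonymous, share one update rule, have no private randomness, and may compute freely between steps. Known results place the worst-case answer between $\Omega(L+\log n)$ and $O(L\log n)$. We show that neither bound is tight. For $3\le L\le\sqrt n$, some graphs require $\Omega(L\sqrt{\log n})$ steps, even from a network trained on that graph. On the other hand, an untrained random network succeeds on any given graph, with probability $1-1/n$, in $O(L(\log n)^{7/8}\log\log n+\log n)$ steps. For two layers and one given pair of nodes of degree at most $\Delta$, we determine the worst-case cost at constant success probability: it is $\Theta(\sqrt{\log\Delta})$. The exact exponent for general depth remains open.

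## 1 Introduction

Spiking graph neural networks (GNNs) replace real-valued messages by binary spikes, so that aggregation reduces to counting (Zhu et al., 2022). The lost precision has to be recovered over time. The number of time steps therefore determines how much is saved.

Li et al. (2024) support their SpikeGCL framework with an approximation theorem. It bounds the distance between firing rates and the output of a full-precision graph convolutional network by $O(1/T)$ after $T$ steps, with a constant exponential in the depth. They also point out that firing rates capture only part of what a spike train offers. Their actual representation is the whole train, and their aim is expressiveness comparable to that of full precision. This leads to the following question.

> *How many 1-bit steps does it take to recover the expressive power of $L$ full-precision layers?*

Hashing gives a first answer. Aamand et al. (2022) simulate one layer with $O(\log n)$ summed Boolean channels, and show that logarithmic messages are necessary for a layer-by-layer simulation. But a spiking network need not finish one layer before it starts the next. It could conceivably pay $\log n$ once and then a constant per layer.

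**Present work.** We show that the amortized cost of a layer is unbounded, and that it is smaller than $\log n$ by a power of $\log n$. Our contributions are as follows.

- We construct graphs on which every spiking network needs $\Omega(\sqrt{\log n})$ steps per layer, for $3\le L\le\sqrt n$. The bound is independent of the neuron model, the reset rule and the training method, provided nodes have no identifiers or private randomness.
- We give a random network, with unrestricted local computation, that uses $(\log n)^{7/8+o(1)}$ steps per layer plus a one-time $O(\log n)$. Its messages are too short to avoid collisions. The main work is to show that collisions rarely erase a distinction that only becomes visible many layers later.
- For two layers and a given pair of nodes of degree at most $\Delta$, we prove matching bounds $\Theta(\sqrt{\log\Delta})$.

Two remarks fix the scope. (i) We measure expressiveness by the separation of nodes, not by numerical error. (ii) All bounds are asymptotic and worst-case.

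## 2 Related Work

**Spiking graph networks.** Besides the theorem of Li et al. (2024), Jahin et al. (2026) show that a spiking architecture attains the power of the Weisfeiler–Leman (WL) test when equipped with an injective multiset aggregator. Here the aggregator only counts spikes. Blanc et al. (2026) study one-bit broadcast with counting as a model of anonymous dynamic networks, for global tasks.

**Resources for the WL test.** Message-passing GNNs have the separating power of the WL test (Xu et al., 2019; Morris et al., 2019), and one real coordinate suffices (Bravo et al., 2024). Loukas (2020) proves communication lower bounds for distinguishing graphs. The closest work is Aamand et al. (2022), whose sketch is the first stage of our network. Cui et al. (2026) determine further costs of simulating one WL step. To our knowledge, no earlier result improves on $\Omega(L+\log n)$ or $O(L\log n)$ for summed one-bit messages.

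**Borrowed ideas.** Our lower bound uses point sets with equal projections. We obtain them by the pigeonhole argument that Alpers and Larman (2015) use in discrete tomography. Gadgets that force refinement to proceed sequentially appear in Berkholz et al. (2017), for a different cost measure. The upper bound uses the subspace estimate of Odlyzko (1988), the random-path estimator of Knuth (1975), and the threshold idea behind the isolation lemma (Mulmuley et al., 1987). Passing repeatedly to a least popular value is standard for witness sets (Kushilevitz et al., 1996).

## 3 Preliminaries

**Problem formulation.** Let $\mathcal G$ be a simple undirected graph with at most $n$ nodes and node features $X_v$. Logarithms are to base 2.

For a partition $\mathcal P$ of the nodes, let $R(\mathcal P)$ be one WL round: two nodes stay together if they share a class of $\mathcal P$ and have equally many neighbours in every class. The operator $R$ is monotone under refinement.

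Let $\mathcal P_0$ be the partition by features. The pairs that $L$-layer full-precision GNNs can separate are exactly those separated by $R^L(\mathcal P_0)$ (Xu et al., 2019; Morris et al., 2019).

**Spiking networks.** A spiking network is a sequence of Boolean functions $f_1,\dots,f_T$ shared by all nodes. Node $v$ starts in state $\xi_v^0=X_v$ and repeats

$$
\textbf{Fire: } S_v^t=f_t(\xi_v^{t-1}),\qquad
\textbf{Integrate: } \xi_v^t=\Big(\xi_v^{t-1},\ \sum_{u\in\mathcal N(v)}S_u^t\Big).
$$

Its representation is the concatenated train $z_v=(S_v^1,\dots,S_v^T)$. The network *matches $L$ layers on $\mathcal G$* if $z_u\ne z_v$ whenever $R^L(\mathcal P_0)$ separates $u$ and $v$. The output of every $L$-layer GNN on $\mathcal G$ is then a function of $z_v$. A *random network* draws the $f_t$ at random, once for all nodes.

The $f_t$ are arbitrary, so the model includes integrate-and-fire neurons with any leak, reset rule and real weights. An architecture with $k$ spiking neurons per node, run for $T_0$ steps, is the special case $T=kT_0$ in which the neurons transmit in turn.

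## 4 Blockwise Compressed Spiking

Let $h$ be the least integer that exceeds a large absolute constant and satisfies $h^4\ge100\log n$. We may assume $L\le n$, since refinement stabilizes within $n$ rounds. Put

$$
\ell=h^4,\qquad w=\min\{L,\lfloor\sqrt h\rfloor\}.
$$

Time is divided into blocks, and each block uses fresh shared randomness.

### 4.1 Sketching node states

At the start of a block, a random function assigns a uniform vector in $\{0,1\}^\ell$ to each state. Write $\varphi_v$ for the vector of node $v$, and put

$$
x_v=\sum_{u\in\mathcal N(v)}\varphi_u .
$$

This is the sketch of Aamand et al. (2022). Delivering $x_v$ would take $\ell$ steps, so we deliver only a projection of it.

### 4.2 Compressing and binarizing

Draw a matrix $B$ with independent rows of two kinds:

- $14wh^3$ *Boolean rows*, uniform in $\{0,1\}^\ell$;
- $\lceil 8\ell/(w\log\ell)\rceil$ *integer rows*, uniform in $\{0,\dots,\ell-1\}^\ell$.

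Node $u$ fires the binary digits of the entries of $B\varphi_u$, each of which is less than $\ell^2$. Weighting its spike counts by powers of two, node $v$ obtains $Bx_v$. A block takes $O(wh^3\log h+\ell/w)$ steps.

### 4.3 Overall network

The network runs $2w\lceil L/w\rceil\le4L$ blocks. Each node then fires $\ell$ random bits assigned to its final state. The total number of steps is

$$
O\big(Lwh^3\log h+L\ell/w\big)=O\big(L(\log n)^{7/8}\log\log n+\log n\big).
$$

## 5 Theoretical Guarantees

**Theorem 1 (Lower bound).** *Let $n\ge2^{60}$ and $3\le L\le\sqrt n$. There is a graph with at most $n$ nodes on which every spiking network that matches $L$ layers has $T\ge\frac1{40}L\sqrt{\log n}$.*

**Theorem 2 (Upper bound).** *On any given graph with at most $n$ nodes, the random network of Section 4 matches $L$ layers with probability at least $1-1/n$. It takes $O(L(\log n)^{7/8}\log\log n+\log n)$ steps.*

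**Theorem 3 (Two layers).** *For each $\Delta\ge2$ there is a random network with $O(\sqrt{\log\Delta})$ steps with the following property. In any graph, any given pair of nodes of degree at most $\Delta$ that $R^2(\mathcal P_0)$ separates receives different trains with probability at least $3/4$. Conversely, some such pair requires $\Omega(\sqrt{\log\Delta})$ steps from every spiking network.*

The additive $\log n$ in Theorem 2 is necessary, because $n$ nodes may need distinct trains.

For Theorem 1, observe that $r$ steps reveal only $r$ subset sums of a node's neighbour counts. There are two sets of $2^{O(r^2)}$ count vectors that look alike under *every* choice of $r$ such sums. They give a gadget of depth three that delays any network by $r$ steps, and these gadgets can be chained.

For Theorem 2, we must exclude cancellations of this kind at all later depths. We show that, for a fixed pair of nodes, one block almost always reduces by one the number of WL rounds still needed to separate it. The Boolean rows determine a short list of low-dimensional affine subspaces such that the pair survives whenever $B$ is injective on each of them. The integer rows supply this injectivity.

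The proofs are in Appendices A–C.

## 6 Conclusion

For $\log n\le L\le\sqrt n$, the worst-case cost of a full-precision layer lies between $(\log n)^{1/2}$ and $(\log n)^{7/8+o(1)}$ spike steps, up to constants. No constant exchange rate between layers and steps exists, and a logarithmic hash per layer is more than is needed. Theorem 3 leads us to conjecture that the true exponent is $1/2$.

## A Theory and Proof: The Lower Bound

**Lemma 1.** *Let $r\ge1$ and $m=2^{9r+1}$. There are disjoint nonempty sets $X^+,X^-\subseteq\{0,\dots,m\}^{2r}$, of total size at most $2^{18r^2+1}$, with two properties:*

- *each is invariant under $x\mapsto m\mathbf 1-x$;*
- *for every $B\in\{0,\pm1\}^{r\times2r}$, the multisets $BX^+$ and $BX^-$ are equal.*

*Proof.* Let $N=2^{9r}$. For each subset of $\{0,\dots,N-1\}^{2r}$, record its image multiset under all $9^{r^2}$ matrices. Each matrix takes at most $(2rN)^r$ values on the box, and each multiplicity takes at most $18r^2+1$ bits. The record therefore has at most

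$$
9^{r^2}(2r)^r(18r^2+1)N^r\le(9\cdot2\cdot19)^{r^2}N^r<512^{r^2}N^r=N^{2r}
$$

bits. So two distinct subsets have the same record, and in particular the same size. Remove their intersection, and add to each its image under $x\mapsto m\mathbf 1-x$. These images lie outside the original box and again have equal projections. ∎

*Proof of Theorem 1.* Put $K=\lfloor L/3\rfloor$ and $r=\lfloor\sqrt{\log(n/L)/30}\rfloor\ge1$. Take $m$ and $X=X^+\cup X^-$ from Lemma 1.

**The graph.** A *cell* is a copy of $\mathbb Z_m$. To join two cells with multiplicity $c\le m$, connect each node $i$ of the first to the nodes $i,\dots,i+c-1$ of the second. The graph has tiers $O_0,U_1,V_1,O_1,\dots,U_K,V_K,O_K$, whose cells are

$$
O_k^\pm,\qquad U_k^{i,\pm}\ \ (1\le i\le2r),\qquad V_k^x\ \ (x\in X).
$$

They are joined as follows.

| Cells | Multiplicity |
|---|---|
| $O_{k-1}^{s}$ and $U_k^{i,s'}$ | $i$ if $s=s'$, otherwise $m-i$ |
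| $U_k^{i,+}$ and $V_k^x$ | $x_i$ |
| $U_k^{i,-}$ and $V_k^x$ | $m-x_i$ |
| $V_k^x$ and $O_k^s$ | $1$ if $x\in X^s$, otherwise $0$ |

A node's feature is its tier, except that $O_0^+$ and $O_0^-$ get different features. Each triple $U_k,V_k,O_k$ has $m(4r+|X|+2)\le2^{30r^2}$ nodes. The graph thus has at most $(K+1)2^{30r^2}\le n$ nodes.

The graph is *tier-regular*: all nodes of a tier have equally many neighbours in each adjacent tier. From $U_k$ to $V_k$ this follows from reflection invariance, and from $O_k$ to $V_k$ from $|X^+|=|X^-|$. The other cases are immediate.

By induction, WL colours and network states are constant on cells.

**Full precision.** Suppose WL has separated $O_{k-1}^+$ from $O_{k-1}^-$. One more round separates all cells of $U_k$, since their multiplicities to $O_{k-1}^+$ are distinct. The next separates all cells of $V_k$, and the next separates $O_k^+$ from $O_k^-$. Hence $3K\le L$ rounds separate $O_K^+$ from $O_K^-$.

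**Spikes.** We allow each node to receive a separate count from each adjacent tier, which only strengthens the network. Let $\tau_k$ be the first time at which the states of $O_k^+$ and $O_k^-$ differ, or $\infty$ if they never do. Thus $\tau_0=0$. Tier-regularity and induction on $t$ give:

$$
\text{for } t\le\tau_k,\text{ the states at time } t\text{ are constant on every tier after }O_k. \tag{1}
$$

In particular $\tau_{k-1}=\infty$ implies $\tau_k=\infty$. Suppose that $\tau_k\le\tau_{k-1}+r+2<\infty$, and put $t=\tau_k-1$.

In steps $1,\dots,t$, all nodes of $O_k$ fire alike. By (1), all nodes of $U_k$ fire alike through step $\tau_{k-1}+1$. At most $r$ of the first $t$ steps remain. If cell $U_k^{i,s}$ fires the bit $\beta_{i,s}$ in such a step, then $V_k^x$ receives from $U_k$ the count

$$
\sum_i(\beta_{i,+}-\beta_{i,-})x_i+m\sum_i\beta_{i,-}.
$$

So the state of $V_k^x$ at time $t$ is a function of $Bx$, for one matrix $B\in\{0,\pm1\}^{r\times2r}$.

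By Lemma 1, $O_k^+$ and $O_k^-$ receive equal counts from $V_k$ in step $t+1$. By (1), they also receive equal counts from $U_{k+1}$, if that tier exists. This contradicts the definition of $\tau_k$.

Thus $\tau_k\ge\tau_{k-1}+r+3$, and

$$
T>K(r+3)\ge\frac L5\sqrt{\frac{\log n}{60}}\ge\frac{L\sqrt{\log n}}{40}.\qquad∎
$$

**Remark 1.** Degrees are constant on tiers, so per-tier counts determine mean-aggregated and degree-normalized sums. A real-valued first layer reveals no more than one step in which only $O_0^+$ fires. Hence the networks analysed in the theorem of Li et al. (2024), with $k$ neurons per node in total and $T_0$ time steps, need $kT_0=\Omega(L\sqrt{\log n})$ to match $L$ layers. Encoders that exchange real messages in every layer and binarize only their output are outside the model.

## B Theory and Proof: The Upper Bound

Throughout, $h$ is large, $\ell=h^4$ and $n\le2^{\ell/100}$. A *flat* is a nonempty rational affine subspace of $\mathbb R^\ell$.

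**Lemma 2.** *Let $C$ have $m$ independent rows, uniform in $\{0,\dots,p-1\}^\ell$.*

*(a) One row annihilates a given $k$-dimensional subspace with probability at most $p^{-k}$.*

*(b) If $\dim U\le m/2$, then $\Pr[\dim(U\cap\ker C)\ge k]\le2^mp^{-km/2}$.*

*Proof.* (a) Vectors in the annihilator are determined by some fixed $\ell-k$ of their coordinates.

(b) Intersect $U$ with the kernels of the rows one at a time. At most $m/2$ rows lower the dimension. On the stated event, each other row annihilates a current subspace of dimension at least $k$. Apply (a) and a union bound over the set of these rows. ∎

### B.1 Codes

Fix a block, and let $\mathcal P$ be the partition by states at its start. Two different vectors of neighbour counts give the same sketch with probability at most $2^{-\ell}$. So, except with probability $n^2 2^{-\ell}$, the $\mathcal P$-class of $v$ together with $x_v$ defines exactly the partition $R(\mathcal P)$. Fix such a sketch.

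For any matrix $B$, let $\mathcal P^B$ be the coarser partition defined by the $\mathcal P$-class and $Bx_v$. Let $A_j$ be the set of classes of $R^{j+1}(\mathcal P)$. For $a,b\in A_j$, write $a\sim b$ if they lie in one class of $R^j(\mathcal P^B)$. This relation depends on $B$ and records what the compression loses.

For $a\in A_{j+1}$, define $Y_a\in\mathbb Z^{A_j}$ by counting the neighbours of a node of $a$ in each class, and adding $n$ in the coordinate of its own class. The vectors $Y_a$ are distinct and do not depend on $B$. By the definition of $R$,

$$
a\sim b\ \Longrightarrow\ Y_a\text{ and }Y_b\text{ have equal sums over every }\sim\text{-class of }A_j. \tag{2}
$$

We reveal the Boolean rows gradually while maintaining the following structure. It is used only in the analysis.

A *letter* is a pair $(k,F)$, where the *key* $k$ belongs to a totally ordered set and $F$ is a flat of dimension at most $2h$. Keys that are tuples are compared lexicographically. Given $B$, write

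$$
(k,F)\trianglelefteq(k',F')\quad\text{if}\quad k<k',\quad\text{or}\quad k=k'\text{ and }BF=BF'.
$$

**Definition (code).** A *code* on $A_j$, of length $H$ and list size $M$, assigns distinct words of $H$ letters to the elements of $A_j$. It also assigns to each $a$ a list $\Lambda(a)$ of at most $M$ flats of dimension at most $2h$. Call $a$ *good* if $B$ is injective on every flat in $\Lambda(a)$. We require the following for every matrix $B$ that contains the rows revealed so far.

> *Soundness.* If $a$ is good, $a\sim b$ and $a\ne b$, then at the first position where their words differ, the letter of $a$ is $\trianglelefteq$ the letter of $b$.

On $A_0$ there is a code of length 1 with empty lists. The key is the $\mathcal P$-class, in any order, and the flat is $\{x_v\}$.

Let $Z\subseteq A_j$, and let $\pi$ be a proper prefix of a word of $Z$. The *front* of $(Z,\pi)$ consists of the letters of maximal key among those that follow $\pi$ in words of $Z$. A prefix or word is *frontal* in $Z$ if each of its letters is in the front at the preceding prefix.

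A *site* is a pair $(Z,\pi)$ in which $Z=\operatorname{supp}(Y_a-Y_b)$ for distinct $a,b\in A_{j+1}$, and $\pi$ is a frontal proper prefix in $Z$. There are at most $n^3H$ sites. The *cloud* of a site is the union of the flats in its front, and $\Gamma(Z,\pi)$ is the affine hull of the cloud. A code is *thin* if $\dim\Gamma(Z,\pi)\le2h$ at every site.

### B.2 Making a code thin

**Lemma 3.** *Suppose $A_j$ has a code of length $H\le2^{h^2}$. After revealing $14h^3$ further Boolean rows, with probability at least $1-2^{-0.9\ell}$ we obtain a thin code with the same lists and length at most $(2h+2)2^{h+1}H$.*

*Proof.* We repeatedly replace each letter $(k,F)$ by a word, whose length depends only on the position of the letter. Every replacement will satisfy three conditions:

1. It is injective.
2. Its first key is a tuple beginning with $k$.
3. All its keys, and the $B$-images of all its flats, are functions of $(k,BF)$.

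Such replacements preserve soundness. A strict inequality between old keys persists in the first new letter. If the old keys and $B$-images are equal, the same holds at every new position.

By condition 2, a new frontal prefix consists of the replacement of an old frontal prefix, possibly followed by part of the replacement of a letter in the old front. So we may analyse each old site separately.

Call a set $P\subseteq\mathbb R^\ell$ *narrow* if there is a set $\mathcal U\subseteq\{0,1\}^\ell$ such that $\dim\mathcal U^\perp<h$ and each $u\in\mathcal U$, as a linear functional, takes at most $2^h$ values on $P$. Passing to a basis, we may assume $|\mathcal U|\le\ell$. Call $P$ *sparse* if it is covered by $2^{h^3}$ translates of one subspace of dimension less than $h$. Both properties pass to subsets and hold for $\{0\}$.

**Step 1: narrow clouds.** Reveal $m=5h^3$ rows $b_1,\dots,b_m$, and let $C_t$ consist of the first $t$ of them. For each $t$, give the rational affine subspaces of $\mathbb R^t$ independent uniform priorities $\rho_t\in[0,1]$. Extend the key of every letter $(k,F)$ by the pairs

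$$
\big(\dim C_tF,\ \rho_t(C_tF)\big),\qquad t=1,\dots,m.
$$

Fix an old site with front $\Phi_0$, and let $\Phi_t$ be its front after $t$ extensions. Almost surely, all flats of $\Phi_t$ have the same image under $C_t$. Let $N_t$ be the number of distinct images of maximal dimension that $C_t$ produces from the flats of $\Phi_{t-1}$. One of these is selected uniformly, so

$$
\mathbb E\big[\,|\Phi_t|N_t\mid\text{past},b_t\,\big]\le|\Phi_{t-1}|.
$$

Hence $\mathbb E\prod_tN_t\le n$. Except with probability $2^{-\ell}$, the product is at most $2^{2\ell}$, and so at most $2h^3$ indices have $N_t>2^h$.

Call a row $b$ *quiet at time $t$* if both of the following hold:

- in every flat of $\Phi_{t-1}$, the row $b$ is constant on each fibre of $C_{t-1}$;
- the flats of $\Phi_{t-1}$ have at most $2^h$ distinct images under $(C_{t-1},b)$.

If $b_t$ is not quiet, then either $N_t>2^h$ or the dimension of the common image increases. The latter happens at most $2h$ times. So at least $2h^3$ of the revealed rows are quiet.

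The probability that $2h^3$ rows are quiet at times when quietness has conditional probability at most $2^{-h}$ is at most $2^m2^{-2\ell}\le2^{-\ell}$. Outside this event, there is a time $t$ at which the set $\mathcal U$ of quiet rows has probability greater than $2^{-h}$. By Lemma 2(a), $\dim\mathcal U^\perp<h$.

For a point $y$, let $P_y$ be the union of the fibres $F\cap C_m^{-1}(y)$ over the flats $F$ of $\Phi_m$. A row $b\in\mathcal U$ is constant on each such fibre, with a value determined by $y$ and $(C_{t-1},b)F$. It therefore takes at most $2^h$ values on $P_y$. So $P_y$ is narrow.

For each flat $F$, choose rational points $y_0,\dots,y_{2h}$ that affinely span $C_mF$ and depend only on $C_mF$, allowing repetitions. Replace the letter with extended key $k^*$ by

$$
(k^*,\{0\})\ \ \big(0,F\cap C_m^{-1}(y_0)\big)\ \cdots\ \big(0,F\cap C_m^{-1}(y_{2h})\big).
$$

The fibres affinely span $F$, and their $B$-images are the corresponding fibres of $BF$. So conditions 1–3 hold. Every new cloud is $\{0\}$ or is contained in some $P_y$, and hence is narrow.

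By Lemma 2(b), the fibres of any one flat have dimension less than $h$, except with probability $2^{m-hm/2}\le2^{-\ell}$. We assume this for all flats from now on.

**Step 2: sparse clouds.** Declare all positions *open*, and perform $h$ rounds. In each round, reveal $3h^2$ rows and read them as the binary digits of a uniform vector $\lambda\in\{0,\dots,Q-1\}^\ell$, where $Q=2^{3h^2}$. Replace each letter $(k,F)$ at an open position by

$$
\begin{cases}
\big((k,0,\lambda(F)),F\big)\ \ (0,\{0\})\ \ (0,\{0\}) &\text{if }\lambda\text{ is constant on }F,\\[2pt]
\big((k,1,0),\{0\}\big)\ \ \big(0,F\cap\{\lambda=0\}\big)\ \ \big(0,F\cap\{\lambda=1\}\big)&\text{otherwise.}
\end{cases}
$$

Conditions 1–3 hold because $\lambda$ lies in the row space of $B$. The first new position is *closed* and is left alone in later rounds. The other two are open.

A new open cloud is $\{0\}$ or a subset of an old one, so open clouds stay narrow. An open flat of positive dimension yields open flats of smaller dimension, and a point yields only $\{0\}$. After $h$ rounds every open flat is $\{0\}$. It remains to show that each newly closed cloud is sparse.

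Fix an open site before $\lambda$ is drawn, with narrow cloud $P$ and associated set $\mathcal U$. If $\lambda$ is nonconstant on some flat of the front, the new closed cloud is $\{0\}$. Otherwise it is the set of maximizers of $\lambda$ on $P$.

Let $P_0$ consist of one point from each flat of the front, chosen in advance. Each $u\in\mathcal U$ takes finitely many values on each flat, so each flat lies in a translate of $\mathcal U^\perp$. It therefore suffices to cover the maximizers of $\lambda$ on $P_0$ by $2^{h^3}$ such translates.

Put $g=h^2$. Fix $x\in P_0$ and $u_1,\dots,u_g\in\mathcal U$, and let

$$
P^{(i)}=\{y\in P_0:\ \langle u_s,y-x\rangle=0\text{ for all }s<i\}.
$$

Let $E$ be the set of $\lambda\in\mathbb Z^\ell$ such that $x$ maximizes $\lambda$ on $P_0$ and, for every $i\le g$, some maximizer $y\in P^{(i)}$ has $\langle u_i,y-x\rangle\ne0$.

We claim that, for each $\lambda_0$, at most $2^g$ vectors $t\in\mathbb Z^g$ satisfy $\lambda_0+\sum_it_iu_i\in E$. Suppose $t_{i+1},\dots,t_g$ are given. The condition that $x$ be a maximizer on $P^{(i)}$ does not involve $t_1,\dots,t_{i-1}$, and it confines $t_i$ to an interval. The tie with $y$ forces $t_i$ to be an endpoint. Choosing $t_g,\dots,t_1$ in turn proves the claim.

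Let $Q'=2^{2h^2}$. Count the pairs $(\lambda,t)$ with $\lambda\in E\cap\{0,\dots,Q-1\}^\ell$ and $t\in\{0,\dots,Q'-1\}^g$, according to the value of $\lambda_0=\lambda-\sum_i t_iu_i$. This gives

$$
\Pr[\lambda\in E]\le\Big(\frac2{Q'}\Big)^g\Big(1+\frac{gQ'}Q\Big)^\ell\le2^{g+1-2\ell}.
$$

There are at most $n\ell^g$ choices of $x,u_1,\dots,u_g$. So, except with probability $2^{-\ell}$, the vector $\lambda$ lies in none of the sets $E$.

Now split the maximizers on $P_0$ recursively, each time by the values of some $u\in\mathcal U$ that is nonconstant on the current part. A branch with $g$ splits would put $\lambda$ in one of the sets $E$. So the recursion ends with at most $(2^h)^g=2^{h^3}$ parts, each inside a translate of $\mathcal U^\perp$.

**Step 3: thin clouds.** Reveal a matrix $C$ of $m'=6h^3$ rows. Extend every key by $CF$, using any fixed order on affine subspaces. Fix a site whose old cloud is covered by $2^{h^3}$ translates of a subspace $W$ with $\dim W<h$. All flats of its new front have the same image under $C$.

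Suppose the new cloud has affine dimension greater than $2h$. Take a flat $F$ of the new front. Since $\dim F<h$, there are $h$ points of the new cloud that together raise the dimension of $F$ by $h$. They do not enlarge $CF$.

Let $U$ be the direction space of the affine hull of $F$ and the $h$ translates of $W$ containing these points. Then $\dim U\le3h$ and $\dim(U\cap\ker C)\ge h$. There are at most $n(2^{h^3})^h=n2^\ell$ candidates for $U$, all determined before $C$ is drawn. By Lemma 2(b), this event has probability at most $n2^\ell2^{m'-3\ell}\le2^{-\ell}$.

We have used $5h^3+3h^3+6h^3=14h^3$ rows. Step 1 multiplies the length by $2h+2$, and Step 2 by less than $2^{h+1}$. In all we excluded at most $n^32^{O(h^2)}$ events, each of probability at most $2^{-\ell}$. Their total probability is at most $2^{-0.9\ell}$. ∎

### B.3 Passing through one WL round

**Lemma 4.** *A thin code on $A_j$, of length $H$ and list size $M$, yields a code on $A_{j+1}$ of length at most $\ell(2H+1)$ and list size at most $\ell H(2h+1)(M+H)$. No new rows are needed.*

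*Proof.* Order the letters at each position totally, refining the order of keys. Order $A_j$ lexicographically by words. The *lead* of a nonzero vector in $\mathbb Z^{A_j}$ is the largest element of its support. Its word is frontal in that support. Order $A_{j+1}$ by declaring $a<b$ when $Y_b-Y_a$ is positive at its lead.

**Words.** Starting with $S=A_{j+1}$, let $c$ be a median of $S$. For $a\in S$ put $D_a=Y_a-Y_c$ and $Z_a=\operatorname{supp}D_a$.

For $a\ne c$, let $\alpha$ be the lead of $D_a$, with word $\sigma_1\cdots\sigma_H$. Put $\pi_i=\sigma_1\cdots\sigma_{i-1}$ and $\Gamma_i(a)=\Gamma(Z_a,\pi_i)$. The *segment* of $a$ has $2H+1$ letters. For $i=1,\dots,H$, letters $2i-1$ and $2i$ are

$$
\big((\operatorname{key}\sigma_i,\ \dim\Gamma_i(a)),\ \Gamma_i(a)\big)
\qquad\text{and}\qquad
\big(\text{rank of }\sigma_i\text{ in the order},\ \{0\}\big).
$$

The last letter is $(D_a(\alpha),\{0\})$. By thinness, these flats have dimension at most $2h$. The segment of $c$ consists of $2H+1$ copies of $(-\infty,\{0\})$.

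Partition $S\setminus\{c\}$ by segments and recurse on each part, appending further segments. The last letter of a segment determines on which side of $c$ an element lies, so each part has size at most $|S|/2$. Every element becomes a median within $\ell$ stages. The words are then distinct, and we pad them to equal length.

**Lists.** At each stage with $a\ne c$, and for each $i$, select at most $2h+1$ letters from the front of $(Z_a,\pi_i)$ whose flats span $\Gamma_i(a)$, including $\sigma_i$. For each selected letter $\sigma$, its *witness* is the largest $\beta\in Z_a$ whose word begins with $\pi_i\sigma$. This word is frontal in $Z_a$. The witness of $\sigma_i$ is $\alpha$.

For each witness $\beta$, add to $\Lambda(a)$ the list $\Lambda(\beta)$ and the $H$ hulls $\Gamma(Z_a,\pi)$ at the proper prefixes $\pi$ of its word. This gives the stated list size.

**Soundness.** Let $a$ be good, with $a\sim b$ and $a\ne b$. Consider the first stage at which their segments differ. Both belong to the same set $S$, with median $c$. If $a=c$, then $b$ has a larger first key and we are done. Assume $a\ne c$. All witnesses of $a$ are good.

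*Claim 1. A witness $\beta$ is equivalent to no other element of $Z_a$, and it is equivalent to some element of $Z_b$.*

Suppose $\beta\sim\gamma$ with $\gamma\in Z_a\setminus\{\beta\}$, and look at the first position where their words differ. The letter of $\beta$ is in the front. By soundness of the old code, the two keys are equal and the two flats have the same $B$-image. Both flats lie in a hull on which $B$ is injective. So the letters are equal, a contradiction.

The sum of $D_a$ over the $\sim$-class of $\beta$ is therefore $D_a(\beta)\ne0$. By (2), $D_b$ has the same sum, so the class meets $Z_b$. This proves Claim 1, and shows that $b\ne c$.

*Claim 2. Let $1\le i\le H+1$, and suppose the segments of $a$ and $b$ agree in their first $2(i-1)$ letters. If a witness $\beta$ has prefix $\pi_i$ and $\beta\sim\gamma\in Z_b$, then $\gamma$ has prefix $\pi_i$.*

By assumption, the lead of $D_b$ has prefix $\pi_i$, and $\Gamma_s(a)=\Gamma_s(b)$ for $s<i$. Suppose the word of $\gamma$ first leaves $\pi_i$ at position $s$. The letter $\sigma_s$ is in the front of $(Z_b,\pi_s)$. By soundness, the letter of $\gamma$ is in that front too, and the two flats have the same $B$-image. Both lie in $\Gamma_s(b)=\Gamma_s(a)$, on which $B$ is injective. So the letters are equal, a contradiction. This proves Claim 2.

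Now consider the first position at which the two segments differ.

*Position $2i-1$.* By the two claims, each selected letter $\sigma$ at $\pi_i$ satisfies $\sigma\trianglelefteq\sigma'$ for some letter $\sigma'$ that follows $\pi_i$ in $Z_b$. So the front key of $(Z_b,\pi_i)$ is at least that of $(Z_a,\pi_i)$. If it is larger, we are done. Otherwise every such $\sigma'$ is in the front, and

$$
B\,\Gamma_i(a)\subseteq B\,\Gamma_i(b).
$$

Since $B$ is injective on $\Gamma_i(a)$, either $\dim\Gamma_i(b)>\dim\Gamma_i(a)$, or the dimensions and the images are both equal. In each case $\trianglelefteq$ holds.

*Position $2i$.* Now the front keys are equal and $\Gamma_i(a)=\Gamma_i(b)$. As above, $\sigma_i\trianglelefteq\sigma'$ for some $\sigma'$ in the front of $(Z_b,\pi_i)$. Injectivity gives $\sigma'=\sigma_i$. So the $i$-th letter of the lead of $D_b$ is at least $\sigma_i$. The two ranks differ, so $b$ has the larger key.

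*Position $2H+1$.* Both vectors have lead $\alpha$. By the two claims, the $\sim$-class of $\alpha$ meets $Z_a\cup Z_b$ only in $\alpha$. Then (2) gives $D_a(\alpha)=D_b(\alpha)$, so this case cannot occur. ∎

### B.4 Proof of Theorem 2

**Lemma 5.** *Let $\mathcal P$ and $\mathcal P'$ be the state partitions before and after a block. If $R^d(\mathcal P)$ separates $u$ and $v$, where $1\le d\le w$, then $R^{d-1}(\mathcal P')$ separates them with probability at least $1-2^{-\ell/(2w)}$.*

*Proof.* Start from the code on $A_0$, and apply Lemmas 3 and 4 alternately, $d-1$ times each. This uses at most $14wh^3$ Boolean rows.

Each pair of applications multiplies the length by at most $4^h$. So all lengths are at most $H_*=2^{2h^{3/2}}\le2^{h^2}$. Each pair also multiplies $M+H_*$ by at most $H_*^2$, so the final list size satisfies $M\le2^{6h^2}$. Including the choice of the sketch, the construction fails with probability at most $w2^{-0.9\ell}$.

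Let $a\ne b$ be the classes of $u$ and $v$ in $A_{d-1}$. Let $\Gamma$ be the affine hull of the two flats at the first position where their words differ. Suppose $B$ is injective on $\Gamma$ and on every flat of $\Lambda(a)\cup\Lambda(b)$. If $a\sim b$, then soundness in both directions gives equal keys and equal $B$-images at that position. Injectivity on $\Gamma$ makes the letters equal, a contradiction.

There are at most $2M+1$ of these flats. They have dimension at most $4h+1$ and are independent of the integer rows. By Lemma 2(b), the $m$ integer rows fail to be injective on any one of them with probability at most

$$
2^m\ell^{-m/2}\le\ell^{-m/4}\le2^{-2\ell/w}.
$$

Since $\ell/w\ge h^{7/2}$, the total failure probability is at most

$$
w2^{-0.9\ell}+(2M+1)2^{-2\ell/w}\le2^{-\ell/(2w)}.
$$

Finally, $\mathcal P'$ refines $\mathcal P^B$, so $a\not\sim b$ gives the claim. ∎

*Proof of Theorem 2.* Group the blocks into windows of $2w$ blocks. Let $\mathcal P$ be the partition at the start of a window, and fix a pair separated by $R^w(\mathcal P)$.

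Consider the least number of WL rounds, starting from the current states, that separates this pair. It starts at most $w$ and never increases, because states are only refined. While it is positive, each block lowers it with conditional probability at least $1-2^{-\ell/(2w)}$, by Lemma 5. If it is still positive after the window, at least $w$ blocks have failed. This has probability at most $4^w2^{-\ell/2}$.

Take a union bound over at most $n^2$ pairs and $n$ windows. Outside the resulting event, every window turns $\mathcal P$ into a refinement of $R^w(\mathcal P)$, so the final states refine $R^L(\mathcal P_0)$. The last $\ell$ spikes separate all distinct states except with probability $n^22^{-\ell}$. The total failure probability is at most

$$
n^34^w2^{-\ell/2}+n^22^{-\ell}\le1/n.
$$

The number of steps was computed in Section 4.3. ∎

## C Theory and Proof: Two Layers

*Proof of Theorem 3.* **Lower bound.** Take the tiers $U_1,V_1,O_1$ of Appendix A, and give the cells of $U_1$ distinct features. The graph has at most $2^{30r^2}$ nodes, and two WL rounds separate $O_1^+$ from $O_1^-$. As in Appendix A, the state of $V_1^x$ during the first $r$ steps is a function of $Bx$. By Lemma 1, the states of $O_1^+$ and $O_1^-$ remain equal through step $r+1$. For large $\Delta$, take $r=\lfloor\sqrt{(\log\Delta)/30}\rfloor$.

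**Upper bound.** Let $k=\lceil\sqrt{\log(2\Delta)}\rceil$. For $20k+4$ steps, every node fires a fresh random Boolean function of its feature. For eight more steps, it fires a fresh random Boolean function of its state.

Suppose $u$ and $v$ have equal features, since otherwise their states already differ. Then their neighbours have different multisets of one-round colours. A one-round colour is a feature together with a vector $x$ of neighbour-feature counts. Fix a feature for which the multisets differ, and let $\mu(x)$ be the difference of the multiplicities. Then $\mu\ne0$ and $|\operatorname{supp}\mu|\le2^{k^2}$. Each of the first $20k+4$ steps reveals $\langle b,x\rangle$ for a uniform Boolean row $b$.

Start with $S=\operatorname{supp}\mu$. After each of the first $16k$ rows, replace $S$ by a smallest nonempty fibre of that row. Suppose some coordinate $i$ takes more than $4^k$ values on $S$. Two rows that differ only at $i$ together determine $x_i$, so one of them takes more than $2^k$ values. Thus $S$ shrinks by a factor greater than $2^k$ with probability at least $1/2$.

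This can happen fewer than $k$ times. So, except with probability

$$
\Pr[\operatorname{Bin}(16k,\tfrac12)<k]\le\tfrac1{12},
$$

every coordinate takes at most $4^k$ values on the final set $S$.

Put $F(z)=\sum_{x\in S}\mu(x)z^x$. Substitute $z_i=\prod_tp_t^{b_{t,i}}$, where $t$ runs over the next $4k+4$ rows and the $p_t$ are distinct primes. The $z_i$ are independent and uniform on $2^{4k+4}$ positive numbers.

A nonzero polynomial with $s$ terms, and at most $4^k$ distinct exponents per variable, vanishes at this point with probability at most $4^k2^{-4k-4}\log s$. This is clear for $s=1$. Otherwise, choose a variable with at least two exponents. Some power of it has a nonzero coefficient polynomial with at most $s/2$ terms, to which induction applies. When that coefficient does not vanish, Descartes' rule of signs leaves fewer than $4^k$ positive roots in the chosen variable.

Hence $F(z)\ne0$ except with probability $k^2/(16\cdot4^k)\le1/64$. In that case some common fibre of all the rows has nonzero $\mu$-mass. So $u$ and $v$ see different multisets of neighbour states.

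Each of the next four steps then gives them different counts with probability at least $1/2$. Once their states differ, each of the last four steps gives them different spikes with probability $1/2$. The total failure probability is at most $\frac1{12}+\frac1{64}+\frac1{16}+\frac1{16}<\frac14$. ∎

## D Limitations

(i) For general depth we do not close the gap between the exponents $1/2$ and $7/8$.

(ii) The upper bounds count time steps only. They do not bound the number of neurons needed for the local rules, and they do not show that training finds those rules.

(iii) The network of Theorem 2 may also separate pairs that need more than $L$ WL rounds, although it never separates WL-equivalent nodes.

(iv) The lower bounds do not cover networks with private randomness at each node.

(v) The constants are not optimized, and the results give no numerical guarantees at the sizes of current benchmarks.
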